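# Collapse of deep and narrow neural nets that are born alive

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep and narrow ReLU network often trains to the mean or the median of its target. The rigorous explanation so far is a layer that is dead at initialization. This is unlikely unless the depth $L$ is exponential in the width $N$, so depths well below $2^N$ have been regarded as safe. Here we prove that collapse already occurs at polynomial depth, with no dead layer, and even for leaky ReLU networks, which cannot die. For symmetric initializations with at most the He variance, with high probability *every* network within Euclidean distance $c\sqrt L/N^6$ of the initial parameters has Lipschitz constant at most $e^{-cL/N}$. With random biases and $L\gtrsim N^{14}$, gradient flow on any bounded data set therefore approaches the mean or the median, according to the loss, and stays there for a time $e^{cL/N}$. Without hidden biases, stochastic gradient descent collapses as soon as $L\gtrsim dN\log N$, where $d$ is the input dimension, and an exponentially small weight decay makes the collapse permanent. The proof controls all activation patterns that a perturbation of the parameters can produce, on a neighborhood that does not shrink with the depth.

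## 1 Introduction

Approximation theory favors depth. Deep ReLU neural networks (NNs) approximate smooth functions with far fewer neurons than shallow ones (Yarotsky, 2017), and a width of $d_{in}+d_{out}$ suffices for universal approximation (Hanin & Sellke, 2017). Training need not find these approximations. Lu, Su & Karniadakis (2018) observed that deep and narrow NNs tend to converge to the mean of the target under the mean squared error (MSE), and to its median under the mean absolute error (MAE). They called this *collapse* and asked which depths and widths avoid it.

Their explanation is that some layer vanishes on the whole input domain at initialization. For symmetric initializations, a network of width $N$ and depth $L$ is born dead in this sense with probability at most $L2^{-N}$. This led to a safe region whose maximal depth grows like $2^N$. Lu et al. (2020) and Rister & Rubin (2020) refined the estimates, and Cheridito et al. (2021) used dead layers to prove non-convergence of stochastic gradient descent (SGD). These results do not say what training does to a network that is born alive.

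There are reasons to expect trouble much earlier. Mean-field calculations relate trainability to signal propagation (Schoenholz et al., 2017). At a fixed input, activations and gradients fluctuate on a scale governed by $L/N$, and their typical size decays even under He initialization (Hanin & Rolnick, 2018; Hanin & Nica, 2020; Kogler et al., 2026). Activation regions (Hanin & Rolnick, 2019) and Lipschitz constants (Geuchen et al., 2023; Dirksen et al., 2025) have also been estimated. All of these results concern the initial network.

The closest results on training are for *linear* networks. Shamir (2019) proved an exponential lower bound on the training time at width one. Hu, Xiao & Pennington (2020) extended it to Gaussian networks of width $O(L^{1-c})$, by showing that the parameters stay exponentially close to their initial values. That argument does not apply to a nonlinear network with biases. Its gradient is not small, and fitting the mean moves the parameters and switches neurons on and off. Moreover, the activation pattern matters: with every neuron switched on, a He-initialized network expands exponentially (Proposition 7).

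In this paper we show that no pattern within reach of training can stop the contraction (Theorem 5). We deduce collapse to the mean or the median at polynomial depth, for all bounded data sets (Theorems 8 and 10). Conversely, in a closely related bias-free model, a width polynomial in the depth and the sample size suffices to fit separated data (Allen-Zhu et al., 2019). Thus the scale on which depth becomes unsafe is polynomial in the width. We cover random biases and absent hidden biases, the two settings of the probability estimates of Lu et al. (2018). We do not cover hidden biases that start at exactly zero and are then trained. Proposition 7 shows why that case is different.

## 2 Collapse inside the safe region

Consider the test problem of Lu et al. (2018), namely $y(x)=|x|$ on $[-\sqrt3,\sqrt3]$. A ReLU network with at least one hidden layer and width at least two represents this function exactly. We use He normal weights (He et al., 2015) and let $N\to\infty$.

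First take $L=N^2$, with a bias in the output layer only. The probability of being born dead is at most $N^22^{-N}$, so this architecture lies far inside the safe region. Nevertheless, by Theorem 10, with probability at least $1-e^{-cN}$ every SGD iterate is within $e^{-cN}$ of a constant function for $e^{cN}$ steps.

Next take $L=N^{15}$, draw the biases from $\mathcal N(0,1/N)$, and train all parameters by gradient flow. The probability of being born dead again tends to zero. By Theorem 8, with probability tending to one the network approaches the mean or the median of the labels and stays there until time $e^{cN^{14}}$.

The general picture is as follows, with constants suppressed.

| Setting | Optimizer | Depth | Duration of collapse |
|---|---|---|---|
| Born dead (earlier work) | Gradient methods | $2^N$ is necessary | Permanent |
| Random biases (Theorem 8, Corollary 9) | Gradient flow, small-step SGD | $N^{14}$ suffices | Time $e^{cL/N}$ |
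| No hidden biases (Theorem 10) | SGD with any steps $\le1$ | $dN\log N$ suffices | $e^{cL/N}$ steps |
| No hidden biases (Theorem 10) | The same, with weight decay $\ge e^{-cL/N}$ | $dN\log N$ suffices | Permanent |

Our constants are large, so these statements do not conflict with diagrams computed for very small widths.

## 3 Initialization of ReLU and leaky ReLU nets

Let $L\ge3$. The input dimension is $N^0=d\le N$, the hidden widths are $N^1=\dots=N^{L-1}=N$, and the output dimension is $N^L\le N$. Starting from $x^0=x$, set
$$h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad \mathcal N(x;\theta)=h^L .$$
Here $\phi(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, and ReLU is the case $\alpha=0$. The vector $\theta=(\theta_i)$ lists all parameters. The network is *bias-free* if $b^1,\dots,b^{L-1}$ are absent. The output bias $b^L$ is always present.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{Lip}(\theta)$ for the Lipschitz constant of $\mathcal N(\cdot\,;\theta)$ on all of $\mathbb R^d$. Throughout, the initialization satisfies the following assumptions.

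- **A1.** The parameters are independent. For some $\kappa\ge1$, each parameter outside $b^L$ has a symmetric density $\rho_i$ with
$$\rho_i(t)\left(1+\frac{|t|}{\mathbb E|\theta_i|}\right)\le\kappa\sqrt N\qquad\text{for all }t .$$
- **A2.** The entries of $W^l$ have variance at most $2/((1+\alpha^2)N^{l-1})$. Each bias has second moment at most $1$.

**Remark.** A centered normal or uniform variable with standard deviation at least $1/(\kappa\sqrt N)$ satisfies A1. For ReLU, the He, LeCun and Glorot weights are therefore covered with $\kappa=1$. Drawing both weights and biases uniformly from $[-1/\sqrt{N^{l-1}},1/\sqrt{N^{l-1}}]$ is covered with $\kappa=2$. The constant $\kappa$ may depend on $N$.

Two scales appear in all our results:
$$\gamma=\frac1{32N}\left(\frac{1-\alpha^2}{1+\alpha^2}\right)^2,\qquad \eta=\frac{\gamma^2}{18\,\kappa N^{7/2}} .\tag{1}$$
Neither depends on $L$. The letters $c,C$ denote positive constants that depend only on $\alpha$.

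The He variance preserves the expected squared length of a signal. The expected length itself contracts, a fact that Hu et al. (2020) used for Gaussian linear networks.

**Lemma 1.** *Let $D$ be an $N\times N$ diagonal matrix, independent of $\theta$, whose diagonal entries are independent and uniform on $\{1,\alpha\}$. For $2\le l\le L-1$ and $v\in\mathbb R^N$,*
$$\mathbb E|DW^lv|\le(1-4\gamma)|v| .$$
*If the output is scalar, then also $\mathbb E|\mathcal N(0;\theta)|\le1/\gamma$.*

The proof is in Appendix A.

## 4 Theoretical analysis of collapse near the initialization

There are $n=N(L-1)$ hidden neurons. A *pattern* is a vector $s\in\{\pm1\}^n$. It defines diagonal matrices $D_s^l$, with entry $1$ where $s_v=1$ and entry $\alpha$ where $s_v=-1$, and the Jacobian
$$J_s(\theta)=W^LD_s^{L-1}W^{L-1}\cdots D_s^1W^1 .$$
Given tolerances $\varepsilon=(\varepsilon_i)\ge0$, put
$$g_s(\theta)=\max\{\|J_s(\theta+\Delta)\|:\ |\Delta_i|\le\varepsilon_i\text{ for all }i\}.$$
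There are $2^N$ patterns per layer, while Lemma 1 gains only a factor $1-4\gamma$ per layer. We must therefore show that very few patterns can occur in this box.

Fix a pattern $s$ and an open orthant $O\subset\mathbb R^d$. We regard the hidden pre-activations as unknowns, ranging with the input over the convex set
$$\mathcal C=\{(x,h)\in O\times\mathbb R^n:\ s_vh_v>0\text{ for all }v\}.$$
Let $I_v$ index the incoming weights and the bias, if any, of neuron $v$. For $i\in I_v$, let $z_i(x,h)$ be the quantity that $\theta_i$ multiplies. It is a coordinate of $x$, a coordinate of $D_s^{l-1}h^{l-1}$, or the constant $1$. If a network in the box has pre-activations $h$ at $x$, with $(x,h)\in\mathcal C$, then for every $v$
$$\Big|h_v-\sum_{i\in I_v}\theta_iz_i\Big|\le\sum_{i\in I_v}\varepsilon_i|z_i| .\tag{2}$$
Each $z_i$ is affine, and on $\mathcal C$ it is always positive, always negative, or always zero. Hence (2) is a convex constraint. This is the observation of Oettli & Prager (1964) for linear systems with interval coefficients.

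For a set $S$ of hidden neurons, let $F_{O,s}(S,\varepsilon)$ be the event that some $(x,h)\in\mathcal C$ satisfies (2) for all $v\notin S$. We call the neurons in $S$ *free*. These events are semialgebraic in $(\theta,\varepsilon)$, hence measurable.

The next lemma is the main step. In expectation, a worst-case perturbation of all parameters costs no more than freeing a sparse set of neurons in the unperturbed network.

**Lemma 2.** *Let $\pi_v=2\kappa\sqrt N\sum_{i\in I_v}\varepsilon_i$. Then*
$$\mathbb E\big[g_s\mathbf 1_{F_{O,s}(\emptyset,\varepsilon)}\big]\le\sum_S\Big(\prod_{v\in S}\pi_v\Big)\,\mathbb E\big[g_s\mathbf 1_{F_{O,s}(S,0)}\big].$$

A free neuron acts like one more input dimension. Its effect can be counted with the sign symmetry that Hanin & Nica (2020) used at a single input, together with the classical bound for hyperplane arrangements.

**Lemma 3.** *For every $a\ge1$,*
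$$\mathbb E\big[g_s\mathbf 1_{F_{O,s}(S,0)}\big]\le2^{-n}a^{d+|S|}(1+1/a)^n\,\mathbb E g_s .$$

**Lemma 4.** *We have*
$$2^{-n}\sum_s\mathbb Eg_s\le3N^2\exp\Big(-4\gamma L+2N\sum_i\varepsilon_i\Big).$$

These lemmas lead to a single inequality that holds on the entire parameter space.

**Theorem 5.** *Under A1 and A2, there is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E)\ge1-3N^2(2N/\gamma)^de^{-\gamma L}\tag{3}$$
*on which the following statements hold.*

*(i) Simultaneously for all perturbations $\Delta$,*
$$\operatorname{Lip}(\theta+\Delta)\le\exp\Big(-\gamma L+\sum_i\big(|\Delta_i|/\eta-1\big)_+^2\Big).\tag{4}$$

*(ii) If the network is bias-free, then on the box $|\Delta|_\infty<\eta$ the output $\mathcal N(x;\theta+\Delta)$ is Lipschitz in each weight, with constant $|x|e^{-\gamma L}/\eta$.*

Lemmas 2–4 and Theorem 5 are proved in Appendices B–E. The following corollary is immediate from (4).

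**Corollary 6.** *On $\mathcal E$, we have $\operatorname{Lip}(\theta+\Delta)\le e^{-\gamma L}$ whenever $|\Delta|_\infty\le\eta$. We also have $\operatorname{Lip}(\theta+\Delta)\le e^{-\gamma L/2}$ whenever*
$$|\Delta|\le R:=\eta\sqrt{\gamma L/2}=\frac{c\sqrt L}{\kappa N^6}.$$

**Remark.** The corollary applies to every optimizer and every loss: no appreciably non-constant function can be learned without leaving this ball. The growth $\sqrt L$ is optimal. Indeed, a network consisting of one path of unit weights has Lipschitz constant at least $1$, and its expected distance from $\theta$ is $O(\sqrt{NL})$.

If the hidden biases are parameters, their randomness cannot be dropped from Theorem 5.

**Proposition 7.** *Suppose that the hidden biases are parameters and equal zero at $\theta$. Then every neighborhood of $\theta$ contains a point $\theta'$ with $\operatorname{Lip}(\theta')\ge\|W^L\cdots W^1\|$. For $\alpha=0$, fixed $N\ge2$ and He normal weights, this norm is exponentially large in $L$ with probability tending to one.*

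The proof is in Appendix F.

## 5 Training networks that are born alive

From now on the output is scalar. Fix $r\ge1$ and let $\Omega=\{x:|x|\le r\}$. A *data set* is any finite family $(x_j,y_j)_{j=1}^m$ with $x_j\in\Omega$ and $|y_j|\le r$. Let $\ell(u)=u^2/2$ (MSE) or $\ell(u)=|u|$ (MAE), and put
$$\mathcal L_j(\theta)=\ell(\mathcal N(x_j;\theta)-y_j),\qquad\mathcal L=\frac1m\sum_j\mathcal L_j,\qquad\Phi(b)=\frac1m\sum_j\ell(b-y_j).$$
Thus $\Phi(b)$ is the loss of the constant function $b$. Let $\Phi^*$ be its minimum and $M$ its set of minimizers. For the MSE, $M$ consists of the mean $\bar y$. For the MAE, it is the interval of medians.

At points of non-differentiability we use the Clarke subdifferential $\partial$. A *gradient flow* is any locally absolutely continuous curve with
$$\dot\theta(t)\in-\frac1m\sum_j\partial\mathcal L_j(\theta(t))\qquad\text{for a.e. }t .\tag{5}$$
A *stochastic gradient* is an average of elements of $\partial\mathcal L_j$ over a minibatch of any size, whose indices are drawn uniformly and independently of the past.

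### 5.1 Networks with random biases

**Theorem 8.** *Assume A1 and A2, let $0<\delta<1$, and suppose that*
$$L\ge\frac{18r^2}{\gamma^3\eta^2\delta^2}=\frac{C\kappa^2r^2N^{14}}{\delta^2}.\tag{6}$$
*Put $T=\frac14e^{\gamma L/2}$ and $A=|\mathcal N(0;\theta)|+r$. With probability at least $1-2\delta$, we have $A\le r+1/(\gamma\delta)$, and the following statements hold for every data set and every gradient flow starting at $\theta$.*

*(i) For $0\le t\le T$, $\ \operatorname{Lip}(\theta(t))\le e^{-\gamma L/2}$.*

*(ii) For the MSE and $0\le t\le T$,*
$$\sup_{x\in\Omega}|\mathcal N(x;\theta(t))-\bar y|\le2Ae^{-t}+5re^{-\gamma L/4}.$$

*(iii) For the MAE and $m^2A\le t\le T$,*
$$\sup_{x\in\Omega}\operatorname{dist}\big(\mathcal N(x;\theta(t)),M\big)\le4mr^2e^{-\gamma L/2}.$$

All weights and biases are trained here. Inside the ball of Corollary 6, the flow can improve essentially only the constant that the network outputs. Reaching the best constant takes a path of length at most $2A$, whatever the depth. After that, only an exponentially small amount of loss remains to drive further motion.

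**Corollary 9.** *Fix an initialization in the event of Theorem 8, a data set, and $\epsilon>0$. Run SGD with constant step $\beta$. With probability tending to one as $\beta\to0$, there is a gradient flow such that the $k$-th iterate is within $\epsilon$ of $\theta(k\beta)$ for all $k\le T/\beta$. Hence (ii) and (iii) hold for SGD up to an arbitrarily small additional error.*

The proofs are in Appendices G and H. Corollary 9 gives no quantitative bound on the step size.

### 5.2 Bias-free networks and weight decay

Without hidden biases, a nearly linear depth suffices and the steps need not be small. Let $w_k$ collect the weights at step $k$, and let $b_k$ be the output bias, with $b_0=0$. Consider
$$w_{k+1}=(1-\beta_k\omega)w_k-\beta_kg_k^w,\qquad b_{k+1}=b_k-\beta_kg_k^b .\tag{7}$$
Here $(g^w_k,g_k^b)$ is a stochastic gradient, the steps $\beta_k\in(0,1]$ are deterministic, and $\omega\in[0,\frac12]$ is the weight decay. Plain SGD is the case $\omega=0$.

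**Theorem 10.** *Let the network be bias-free, assume A1 and A2, and put $T_0=\eta^2e^{\gamma L}/(9r^2)$. On $\mathcal E$, the following statements hold for every data set and both losses.*

*(i) For all $k\le T_0$,*
$$\sup_{x\in\Omega}|\mathcal N(x;w_k,b_k)-b_k|\le re^{-\gamma L}.\tag{8}$$
*For a constant step $\beta$ and $1\le K\le T_0$, with expectation over the minibatches,*
$$\frac1K\sum_{k<K}\mathbb E[\Phi(b_k)-\Phi^*]\le r^2\Big(\frac1{2\beta K}+8\beta+8e^{-\gamma L}\Big).$$

*(ii) If $\omega\ge1/T_0$, then (8) holds for all $k$. If moreover $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, then almost surely*
$$\sup_{x\in\Omega}|\mathcal N(x;w_k,b_k)-b_k|\to0\qquad\text{and}\qquad\operatorname{dist}(b_k,M)\to0 .$$

The proof is in Appendix I. By (1) and (3), the condition
$$L\ge CN\big(d\log(2N)+\log(\kappa r)\big)$$
gives $\mathbb P(\mathcal E)\ge1-e^{-\gamma L/2}$ and $T_0\ge e^{\gamma L/2}$.

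## 6 Conclusion

Collapse to the mean or the median does not require a dead layer. At the He variance and below, a deep network is surrounded by a large region of almost constant networks (Theorem 5). Gradient flow finds the best constant in this region and then needs exponential time to leave it (Theorem 8). For bias-free networks, SGD is trapped once the depth exceeds the width by a factor of order $d\log N$ (Theorem 10). A safe region based on the probability of being born dead therefore overestimates the usable depth exponentially in these settings. Replacing ReLU by a leaky ReLU of fixed slope, with the corresponding He variance, does not change this.

We have not optimized the exponent $14$. Two cases remain open. One is the long-time behavior of adaptive methods such as Adam, which rescale small gradients and to which only Theorem 5 and Corollary 6 apply. The other is the training of hidden biases from exactly zero, where Proposition 7 rules out a Lipschitz bound on a whole neighborhood.

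## A Proof of Lemma 1

Put $\nu=(1-\alpha^2)/(1+\alpha^2)$. For a fixed $h\ne0$,
$$|Dh|^2=\frac{1+\alpha^2}2|h|^2(1+X),\qquad X=\nu\sum_k\sigma_k\frac{h_k^2}{|h|^2},$$
where the $\sigma_k$ are independent uniform signs. The variable $X$ is symmetric and $|X|\le1$. By Cauchy–Schwarz, $\mathbb EX^2\ge\nu^2/N$. Since $\frac12(\sqrt{1+X}+\sqrt{1-X})\le1-X^2/8$, we obtain
$$\mathbb E|Dh|\le(1-4\gamma)\sqrt{\tfrac{1+\alpha^2}2}\,|h|.\tag{9}$$
By A1 and A2, $\mathbb E|W^lv|^2\le2|v|^2/(1+\alpha^2)$. The first claim follows from (9) and Jensen's inequality.

Now take the input $0$. Given $x^{l-1}$, the coordinates of $h^l$ are independent and symmetric, so $|\phi(h^l)|$ has the same law as $|Dh^l|$. By (9) and A2,
$$\mathbb E|x^l|\le(1-4\gamma)\,\mathbb E\sqrt{|x^{l-1}|^2+N}\le(1-4\gamma)\,\mathbb E|x^{l-1}|+\sqrt N .$$
This also holds for $l=1$, because $x^0=0$. Hence $\mathbb E|x^{L-1}|\le\sqrt N/(4\gamma)$, and
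$$\mathbb E|\mathcal N(0;\theta)|\le\sqrt{2/N}\;\mathbb E|x^{L-1}|+1\le1/\gamma .\qquad\blacksquare$$

## B Proof of Lemma 2

We drop the subscripts $O,s$. The function $g=g_s$ stays fixed while we remove the tolerances from the event $F$ one at a time.

**i) Dependence of $g$ on one parameter.** Fix all parameters except $\theta_i=t$, and let $\mathbb E_i$ denote integration over $\theta_i$. The matrix $J_s$ is affine in each parameter. Therefore $g(t)=\|P+tQ\|_\infty$, where $P,Q$ are matrix-valued functions of $\Delta$ and $\|\cdot\|_\infty$ is the supremum of the operator norm over the box.

Both $\|P\|_\infty$ and $|t|\,\|Q\|_\infty$ are at most $\frac12(g(t)+g(-t))$. By symmetry, $\|P\|_\infty\le\mathbb E_ig$ and $\mathbb E|\theta_i|\,\|Q\|_\infty\le\mathbb E_ig$. Assumption A1 now gives
$$g(t)\rho_i(t)\le\kappa\sqrt N\,\mathbb E_ig\qquad\text{for all }t.\tag{10}$$

**ii) Removing one tolerance.** Let $\mu$ be any vector of tolerances, let $v\notin S$, and let $i\in I_v$. Let $\mu'$ be $\mu$ with $\mu_i$ replaced by $0$. Again fix all parameters except $\theta_i$.

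Let $K$ be the set of $(x,h)\in\mathcal C$ that satisfy (2), with tolerances $\mu$, at all neurons outside $S\cup\{v\}$. This set is convex and does not depend on $\theta_i$. It is nonempty exactly when $F(S\cup\{v\},\mu)$ holds.

Let $Y$ and $Y'$ be the sets of values of $\theta_i$ for which $F(S,\mu)$ and $F(S,\mu')$ hold, respectively. If $K$ is empty or $z_i\equiv0$, then $Y=Y'$. Otherwise $z_i$ never vanishes on $K$. Put
$$u=h_v-\sum_{k\in I_v\setminus\{i\}}\theta_kz_k,\qquad e=\sum_{k\in I_v\setminus\{i\}}\mu_k|z_k| .$$
The constraint at $v$ reads $|\theta_i-u/z_i|\le e/|z_i|+\mu_i$. Hence
$$Y'=\Big\{\frac{u+\xi e}{z_i}:\ (x,h)\in K,\ \xi\in[-1,1]\Big\},\qquad Y=Y'+[-\mu_i,\mu_i].$$
The set $Y'$ is a continuous image of a connected set, so it is an interval. Consequently $Y\setminus Y'$ has Lebesgue measure at most $2\mu_i$.

We integrate (10) over $Y\setminus Y'$ and then over the other parameters. Since $K$ does not depend on $\theta_i$, this gives
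$$\mathbb E[g\mathbf 1_{F(S,\mu)}]\le\mathbb E[g\mathbf 1_{F(S,\mu')}]+2\kappa\sqrt N\mu_i\,\mathbb E[g\mathbf 1_{F(S\cup\{v\},\mu)}].$$

**iii) Iteration.** The last event does not depend on the tolerances indexed by $I_v$. Let $\mu^v$ be $\mu$ with all these tolerances set to zero. Applying ii) successively to each $i\in I_v$ gives
$$\mathbb E[g\mathbf 1_{F(S,\mu)}]\le\mathbb E[g\mathbf 1_{F(S,\mu^v)}]+\Big(2\kappa\sqrt N\sum_{i\in I_v}\mu_i\Big)\mathbb E[g\mathbf 1_{F(S\cup\{v\},\mu^v)}].$$
Start from $S=\emptyset$ and $\mu=\varepsilon$, and apply this inequality to every term, one neuron after another. The resulting sum is the one in the lemma. $\blacksquare$

## C Proof of Lemma 3

For $\sigma\in\{\pm1\}^n$, let $\Sigma^l$ be the diagonal matrix of its entries in layer $l$, and put $\Sigma^0=I$ and $\Sigma^L=I$. Define $\theta^\sigma$ by
$$W^l\mapsto\Sigma^lW^l\Sigma^{l-1},\qquad b^l\mapsto\Sigma^lb^l .$$
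By A1, $\theta^\sigma$ has the same law as $\theta$. Diagonal matrices commute, so $J_s(\theta^\sigma)=J_s(\theta)$. The box of perturbations is invariant under sign changes, so also $g_s(\theta^\sigma)=g_s(\theta)$.

Keep the matrices $D_s^l$ fixed. Let $V(\theta)$ be the set of $h\in\mathbb R^n$ for which some $x\in\mathbb R^d$ satisfies
$$h_v=\sum_{i\in I_v}\theta_iz_i(x,h)\qquad\text{for all }v\notin S .$$
Layer by layer, these equations determine $h$ as an affine function of $x$ and $(h_v)_{v\in S}$. Thus $V(\theta)$ is an affine subspace of dimension at most $k=d+|S|$. On $F_{O,s}(S,0)$, it meets the open orthant with signs $s$.

Substitution shows that $V(\theta^\sigma)=\sigma V(\theta)$, with coordinatewise multiplication. So $V(\theta^\sigma)$ meets the orthant $s$ exactly when $V(\theta)$ meets the orthant $\sigma s$. Averaging over $\sigma$ gives
$$\mathbb E[g_s\mathbf 1_{F_{O,s}(S,0)}]\le2^{-n}\,\mathbb E\big[g_s\cdot\#\{\text{open orthants met by }V(\theta)\}\big].$$
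An arrangement of at most $n$ hyperplanes divides a space of dimension at most $k$ into at most $\sum_{j\le k}\binom nj$ regions (Zaslavsky, 1975). This bounds the number of orthants. Finally,
$$\sum_{j\le k}\binom nj\le\sum_{j=0}^n\binom nja^{k-j}=a^k(1+1/a)^n .\qquad\blacksquare$$

## D Proof of Lemma 4

Let $s$ be uniform and independent of $\theta$, and put $\lambda=1-4\gamma\ge7/8$. The matrices $B_l=D_s^lW^l$, for $2\le l\le L-1$, are independent. By Lemma 1, each column of a product of $k$ consecutive $B_l$ has expected length at most $\lambda^k$. The expected operator norm of such a product is therefore at most $N\lambda^k$.

Let $\delta_l$ be the sum of the tolerances of the weights in layer $l$. It bounds the operator norm of the perturbation of $W^l$. As in Hu et al. (2020), we expand the perturbed product according to the set $U\subset\{2,\dots,L-1\}$ of layers in which the perturbation is chosen. The complement of $U$ consists of at most $|U|+1$ runs of consecutive layers, and their products are independent. Also $\mathbb E\|W^1\|$ and $\mathbb E\|W^L\|$ are at most $\sqrt{2N}$, by A2 and the Frobenius norm. Hence
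$$2^{-n}\sum_s\mathbb Eg_s\le(\sqrt{2N}+\delta_1)(\sqrt{2N}+\delta_L)\sum_UN^{|U|+1}\lambda^{L-2-|U|}\prod_{l\in U}\delta_l .$$
The last sum equals $N\prod_{l=2}^{L-1}(\lambda+N\delta_l)$. The claim follows from
$$\lambda+N\delta_l\le\lambda e^{2N\delta_l},\qquad\sqrt{2N}+\delta_l\le\sqrt{2N}e^{2N\delta_l},\qquad2\lambda^{L-2}\le3e^{-4\gamma L}.\qquad\blacksquare$$

## E Proof of Theorem 5

**i) A fixed box.** Define
$$G_\varepsilon(\theta)=\sum_O\sum_sg_s(\theta)\mathbf 1_{F_{O,s}(\emptyset,\varepsilon)} .$$
This quantity is nondecreasing in each $\varepsilon_i$. Lemmas 2 and 3 give
$$\mathbb EG_\varepsilon\le(2a)^d(1+1/a)^n\prod_v(1+a\pi_v)\cdot2^{-n}\sum_s\mathbb Eg_s .$$
Choose $a=N/\gamma$. Then $(1+1/a)^n\le e^{\gamma L}$ and $\prod_v(1+a\pi_v)\le\exp(2a\kappa\sqrt N\sum_i\varepsilon_i)$. With $B=3\kappa N^{3/2}/\gamma\ge2a\kappa\sqrt N+2N$, Lemma 4 yields
$$\mathbb EG_\varepsilon\le3N^2(2N/\gamma)^d\exp\Big(-3\gamma L+B\sum_i\varepsilon_i\Big).\tag{11}$$

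**ii) A random box.** Let $\varepsilon_i=\eta(1+\xi_i)$, where the $\xi_i$ are independent of each other and of $\theta$, and $\mathbb P(\xi_i>t)=e^{-t^2}$ for $t\ge0$. For $0\le u\le\frac12$,
$$\mathbb Ee^{u\xi_i}=1+u\int_0^\infty e^{ut-t^2}dt\le1+u\sqrt\pi e^{u^2/4}\le e^{2u}.$$
We have $B\eta=\gamma/(6N^2)$, and there are at most $2N^2L$ parameters. Therefore $\mathbb E_\xi\exp(B\sum_i\varepsilon_i)\le e^{\gamma L}$.

Put $Z(\theta)=\mathbb E_\xi G_\varepsilon(\theta)$. By (11),
$$\mathbb EZ\le3N^2(2N/\gamma)^de^{-2\gamma L}.$$
Define $\mathcal E=\{Z\le e^{-\gamma L}\}$. Markov's inequality gives (3).

**iii) Vanishing pre-activations.** If $\phi$ is replaced by the matrices $D_s^l$, the pre-activation of neuron $v$ becomes a polynomial $P_{s,v}(x,\theta')$. Setting all variables equal to $1$ shows that it can be the zero polynomial only in one situation: the network is bias-free, $\alpha=0$, and $s=-1$ on an entire earlier layer. Discard the null set of pairs $(x,\theta')$ at which a coordinate of $x$ or a nonzero polynomial $P_{s,v}$ vanishes.

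At a remaining pair, let $s_v=1$ exactly when the true pre-activation of $v$ is positive. The true pre-activations then equal $P_{s,v}(x,\theta')$, and there are two cases.

- None of them is zero. Then the pattern is $s$ on a neighborhood of $(x,\theta')$, and the Jacobian in $x$ is $J_s(\theta')$. Whenever $|\theta_i'-\theta_i|\le\varepsilon_i$ for all $i$, the event $F_{O,s}(\emptyset,\varepsilon)$ holds for the orthant $O$ containing $x$. Hence $\|J_s(\theta')\|\le g_s(\theta)\le G_\varepsilon(\theta)$.
- Some $P_{s,v}$ is the zero polynomial. Then the first layer on which $s=-1$ has strictly negative pre-activations. So the network equals its output bias on a neighborhood of $(x,\theta')$.

**iv) Proof of (4).** The Lipschitz constant is the essential supremum of the norm of the Jacobian. By iii) and Fubini's theorem, for almost every $\Delta$ and every $\varepsilon$,
$$\operatorname{Lip}(\theta+\Delta)\,\mathbf 1\{|\Delta_i|\le\varepsilon_i\text{ for all }i\}\le G_\varepsilon(\theta).$$
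Taking $\mathbb E_\xi$ gives
$$\operatorname{Lip}(\theta+\Delta)\exp\Big(-\sum_i(|\Delta_i|/\eta-1)_+^2\Big)\le Z(\theta).$$
The function $\operatorname{Lip}$ is a supremum of continuous functions of the parameters, so it is lower semicontinuous. The inequality therefore extends to every $\Delta$, which proves (i).

**v) Derivatives in the weights.** Let the network be bias-free, and take all $\varepsilon_i=\eta$. By monotonicity, $G_\varepsilon\le Z\le e^{-\gamma L}$ on $\mathcal E$. Let $\theta'$ lie in the open box.

In the first case of iii), the derivative of the output in a weight $\theta_i'$ is $\partial_iJ_s(\theta')x$. As a function of this weight, $J_s$ is affine and has norm at most $g_s(\theta)\le e^{-\gamma L}$ on an interval of length $2\eta$. Thus $\|\partial_iJ_s(\theta')\|\le e^{-\gamma L}/\eta$. In the second case the derivative is zero.

The network is locally Lipschitz in $(x,\theta')$, so this almost-everywhere bound proves (ii) for every $x$. $\blacksquare$

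## F Proof of Proposition 7

Let $\mathbf e$ be the all-ones vector and $t>0$. Put $b^1=t\mathbf e$ and $b^l=t(\mathbf e-W^l\mathbf e)$ for $2\le l\le L-1$. At $x=0$ every hidden pre-activation equals $t$, so the Jacobian there is $W^L\cdots W^1$. These biases tend to zero with $t$.

For He normal weights, each hidden-to-hidden matrix multiplies the squared length of a column by an independent factor with law $2\chi_N^2/N$. The expected logarithm of this factor is
$$\log2+\frac{\Gamma'(N/2)}{\Gamma(N/2)}-\log(N/2).$$
This expression increases with $N$, and at $N=2$ it equals $\log2-0.577\ldots>0$. The first and last layers contribute nonzero factors whose laws do not depend on $L$. The law of large numbers completes the proof. $\blacksquare$

## G Proof of Theorem 8

**i) Two properties of the flow.** The first is a standard chain rule (see Bolte & Pauwels, 2021), which is short to prove here. Each $\mathcal L_j$ is continuous and agrees at every point with one of finitely many polynomials. Its Clarke subdifferential at a point lies in the convex hull of the gradients of the polynomials that agree with it there. Two absolutely continuous functions of $t$ have the same derivative almost everywhere on the set where they coincide. Hence, for almost every $t$, we have $\frac d{dt}\mathcal L_j(\theta(t))=\langle g,\dot\theta\rangle$ for all $g\in\partial\mathcal L_j(\theta(t))$. With (5), this gives
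$$\frac d{dt}\mathcal L(\theta(t))=-|\dot\theta|^2 .\tag{12}$$

Second, by Clarke (1983, Theorem 2.3.9),
$$\partial\mathcal L_j\subset\operatorname{conv}\{\zeta p:\ \zeta\in\partial\ell(\mathcal N(x_j)-y_j),\ p\in\partial_\theta\mathcal N(x_j)\}.\tag{13}$$
The $b^L$-component of every such $p$ is $1$. Therefore
$$|\dot\theta|\ge\Big|\frac1m\sum_j\zeta_j\Big|\qquad\text{for some }\zeta_j\in\partial\ell(\mathcal N(x_j;\theta(t))-y_j).\tag{14}$$

**ii) The event.** Condition (6) implies $\gamma L\ge d\log(2N/\gamma)+\log(3N^2/\delta)$, so $\mathbb P(\mathcal E)\ge1-\delta$. By Lemma 1, $|\mathcal N(0;\theta)|\le1/(\gamma\delta)$ with probability at least $1-\delta$. We work on the intersection of these events. There, by (6) and $\gamma\le1/32$,
$$2A+r<\frac{3r}{\gamma\delta}\le R .\tag{15}$$

Let $t_1$ be the smaller of $T$ and the first time at which $|\theta(t)-\theta|=R$. Put $\tau=re^{-\gamma L/2}$ and $f(t)=\mathcal N(0;\theta(t))$. For $t\le t_1$, Corollary 6 gives
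$$|\mathcal N(x;\theta(t))-f(t)|\le\tau\qquad(x\in\Omega).\tag{16}$$
Define the nonincreasing function $u(t)=\mathcal L(\theta(t))-\Phi^*-2r\tau$. For each loss we shall find a concave increasing function $\psi$ with $\psi(0)=0$ such that, almost everywhere on $[0,t_1]$,
$$u\ge-4r\tau,\qquad\psi'(u)\,|\dot\theta|\ge1\ \text{ whenever }u>0,\qquad\psi(u(0)_+)\le2A .\tag{17}$$
Here $\psi'$ is the left derivative.

**iii) The MSE.** Let $e(t)=\frac1m\sum_j(\mathcal N(x_j;\theta(t))-y_j)$. The loss is $e^2/2$ plus half the empirical variance of the residuals, and $\Phi^*$ is half the variance of the labels. The outputs have standard deviation at most $\tau$, and the labels at most $r$. Hence
$$|\mathcal L-\Phi^*-e^2/2|\le r\tau+\tau^2/2\le2r\tau,$$
that is,
$$e^2/2-4r\tau\le u\le e^2/2 .\tag{18}$$
By (14), $|\dot\theta|\ge|e|$. Since $|e(0)|\le A+\tau\le2A$, conditions (17) hold with $\psi(u)=\sqrt{2u}$.

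**iv) The MAE.** By (16), $|\mathcal L-\Phi(f)|\le\tau$, which gives the first condition in (17). Write $M=[m_-,m_+]$. Let $\psi_\pm$ be the inverse of the convex increasing function $z\mapsto\Phi(m_\pm\pm z)-\Phi^*$ on $[0,\infty)$, and put $\psi=\psi_++\psi_-$.

Suppose that $u>0$. Every $b\in[f-\tau,f+\tau]$ satisfies $\Phi(b)\ge\mathcal L-2\tau\ge\Phi^*+u$. So this interval lies on one side of $M$, say the right, and $f-\tau\ge m_++\psi_+(u)$. All outputs are at least $f-\tau$. By (14) and the monotonicity of $\partial\ell$,
$$|\dot\theta|\ge\Phi'(f-\tau)\ge\Phi'(m_++\psi_+(u))=\frac1{\psi_+'(u)}\ge\frac1{\psi'(u)},$$
where all derivatives are left derivatives. The other side of $M$ is symmetric. The nonzero slopes of $\Phi$ are multiples of $1/m$, so we also obtain
$$|\dot\theta|\ge1/m\qquad\text{whenever }u>0.\tag{19}$$

Finally, $u(0)_+\le\Phi(f(0))-\Phi^*\le A-\Phi^*$. Thus $\psi(u(0)_+)$ is at most the length of the interval $\{\Phi\le A\}$. This length is at most $2A$, because $\Phi(b)\ge|b-\bar y|$. So (17) holds.

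**v) The length of the path.** While $u>0$, we use the length argument of Łojasiewicz and Kurdyka (see Kurdyka, 1998). By (12) and (17),
$$|\dot\theta|\le\psi'(u)|\dot\theta|^2=-\psi'(u)\dot u .$$
This part of the path therefore has length at most $\psi(u(0)_+)\le2A$.

On the rest of $[0,t_1]$ we have $-4r\tau\le u\le0$, so $\int|\dot\theta|^2\le4r\tau$ there. By Cauchy–Schwarz, this part has length at most $\sqrt{4r\tau T}=r$.

The total length is at most $2A+r<R$, by (15). Hence $t_1=T$, and Corollary 6 gives statement (i).

**vi) The value of the constant.** For the MSE, (12) and (18) give $\dot u\le-e^2\le-2u$. Hence $u(t)\le2A^2e^{-2t}$, and (18) gives $|e(t)|\le2Ae^{-t}+\sqrt{8r\tau}$. By (16), $|\mathcal N(x;\theta(t))-\bar y|\le|e(t)|+2\tau$ on $\Omega$. This proves (ii).

For the MAE, (12), (19) and $u(0)\le A$ show that $u(t)\le0$ for $m^2A\le t\le T$. Then $\Phi(f)-\Phi^*\le3r\tau$, so $\operatorname{dist}(f,M)\le3mr\tau$. With (16), this proves (iii). $\blacksquare$

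## H Proof of Corollary 9

Stop SGD when it first leaves the ball of radius $R$ around $\theta$, and interpolate linearly with time step $\beta$. Subgradients are bounded on this ball, so the interpolated paths are uniformly Lipschitz. The conditional mean of a stochastic gradient lies in $\frac1m\sum_j\partial\mathcal L_j$. By Doob's inequality, the supremum of the accumulated martingale error up to time $T$ has second moment $O(\beta)$.

If the claim were false, there would be a sequence $\beta\to0$ and realizations whose martingale errors tend to zero, but which are not within $\epsilon$ of any gradient flow. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,T]$. We may also assume that the stopping times, truncated at $T$, converge.

The right side of (5) is locally bounded and upper semicontinuous, with compact convex values. For such a map, a uniform limit of Euler polygons with vanishing steps and vanishing accumulated errors solves the inclusion (Aubin & Cellina, 1984, Chapter 1, Section 4). The limit is thus a gradient flow up to the limiting stopping time.

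By Appendix G, this flow stays within distance $2A+r<R$ of $\theta$. So, far enough along the subsequence, no stopping occurs before $T$, and the paths converge to a gradient flow on all of $[0,T]$. This is a contradiction. The last assertion of the corollary follows from the uniform continuity of $\mathcal N$ on compact sets. $\blacksquare$

## I Proof of Theorem 10

Put $\tau=re^{-\gamma L}$ and $\mathcal N_0=\mathcal N-b^L$. The function $\mathcal N_0$ vanishes at $x=0$ and is positively homogeneous of degree $L$ in the weights. Define
$$q_k=\prod_{j<k}(1-\beta_j\omega),\qquad U_k=w_k/q_k .$$
Since $q_k-q_{k+1}=\omega\beta_kq_k$, we have
$$\sum_{k<K}\beta_kq_k\le\min(K,1/\omega),\tag{20}$$
with $1/0=\infty$.

**i) The weights stay in the box.** Suppose that $|U_j-w_0|_\infty<\eta$ for all $j\le k$. By Theorem 5(i) and homogeneity,
$$|\mathcal N_0(x;w_j)|\le q_j^L\tau\le q_j\tau\qquad(x\in\Omega,\ j\le k).\tag{21}$$
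For the MSE, $b_{j+1}$ is a convex combination of $b_j$ and of numbers of size at most $r+\tau\le2r$. Hence $|b_k|\le2r$, and all residuals have size at most $4r$. So for both losses the factors $\zeta$ in (13) satisfy $|\zeta|\le4r$.

By (13), Theorem 5(ii) and homogeneity, $|g_k^w|_\infty\le4rq_k^{L-1}\tau/\eta$. Since $q_{k+1}\ge q_k/2$ and $L\ge3$,
$$|U_{k+1}-U_k|_\infty=\frac{\beta_k|g_k^w|_\infty}{q_{k+1}}\le\frac{8r\tau}\eta\,\beta_kq_k .$$
By (20) and induction,
$$|U_K-w_0|_\infty\le\frac{8r\tau T_0}\eta=\frac{8\eta}9\qquad\text{as long as }\min(K,1/\omega)\le T_0 .$$
This proves (21), and hence (8), in both parts of the theorem.

**ii) The output bias.** Let $V_k=\operatorname{dist}(b_k,M)^2$, and let $b^*$ be the point of $M$ nearest to $b_k$. Write $e_j=\mathcal N_0(x_j;w_k)$. By (13), $g_k^b$ is a minibatch average of numbers $\zeta_j\in\partial\ell(b_k+e_j-y_j)$. Convexity and (21) give
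$$\zeta_j(b_k-b^*)\ge\ell(b_k+e_j-y_j)-\ell(b^*+e_j-y_j)\ge\ell(b_k-y_j)-\ell(b^*-y_j)-8rq_k\tau ,$$
because $\ell$ is $4r$-Lipschitz on the relevant range. Expanding $(b_{k+1}-b^*)^2$, we obtain
$$\mathbb E[V_{k+1}\mid\text{past}]\le V_k-2\beta_k\big(\Phi(b_k)-\Phi^*\big)+16r\tau\beta_kq_k+16r^2\beta_k^2 .\tag{22}$$
Summing (22) and using $V_0\le r^2$ completes part (i).

**iii) The limit.** Under the hypotheses of part (ii), we have $q_k\to0$, so (21) gives the first limit. The last two terms of (22) are summable, by (20) and $\sum\beta_k^2<\infty$.

We use the theorem of Robbins & Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E[V_{k+1}\mid\text{past}]\le V_k-X_k+c_k$ with $\sum c_k<\infty$, then almost surely $V_k$ converges and $\sum X_k<\infty$.

Since $\sum\beta_k=\infty$, it follows that $\liminf_k\Phi(b_k)=\Phi^*$. The function $\Phi$ is continuous and coercive, so $\liminf_kV_k=0$. As $V_k$ converges, $V_k\to0$ almost surely. $\blacksquare$
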